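# A short proof of posterior consistency for Dirichlet mixtures of normal transition densities with scale bounded below

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Ghosal (2007) proved that a Dirichlet mixture of normal autoregressions, with scale bounded away from zero, has a consistent posterior for the transition density of an ergodic Markov process. Their proofs use uniformly exponentially consistent tests for the sup-$L_1$ distance and a separate martingale argument for weaker topologies. We obtain all four of their consistency theorems for this prior from one short argument. At almost any fixed point, the posterior discards the densities that fall below the true one, and Scheffé's identity turns this into $L_1$-consistency. If the link function is equicontinuous in the state, the Kullback–Leibler property then gives consistency in the integrated $L_1$-distance, with no compactness or tail condition. Sup-$L_1$ consistency follows at every mixture in the support of the prior if the link is also bounded and equicontinuous in a parameter ranging over a compact set.

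*MSC:* Primary 62G07; 62G20

*Keywords:* Dirichlet mixture; Equicontinuity; Markov process; Posterior consistency; Transition density

## 1. Introduction

Suppose that $X_0,X_1,\dots$ is a real-valued Markov process whose transition density is unknown. The true density $f_0$ belongs to the class $\mathscr F$ of transition densities $f$ for which $x\mapsto f(\cdot|x)$ is continuous in the $L_1$-norm $\|\cdot\|$. Tang and Ghosal (2007) proposed the model

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-H(x,\theta))\,dP(\theta).\tag{1.1}$$

Here $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density, $P$ is a probability measure on a closed set $\Theta\subset\mathbb R^d$, and the link function $H$ is continuous in each argument. In their *Dirichlet mixture prior*, $P$ is a Dirichlet process with base measure $G_0$, and $\sigma$ is drawn independently from a distribution $\mu$. They measured the error by

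$$d_\nu(f,f_0)=\int\|f(\cdot|x)-f_0(\cdot|x)\|\,d\nu(x),\qquad d_s(f,f_0)=\sup_{x\in\mathbb R}\|f(\cdot|x)-f_0(\cdot|x)\|,$$

where $\nu$ is a probability measure, and also considered a weaker topology.

Their strongest conclusion, Theorem 8.1, is consistency in the sup-$L_1$ distance $d_s$. It assumes that $H$ is bounded and equicontinuous, that $\Theta$ is compact, that $\sigma$ stays in a compact subset of $(0,\infty)$, and that $f_0$ is a mixture supported by the prior. The proof shows that the model is compact, partitions it twice, and builds a likelihood ratio test for each cell, with exponential bounds on both errors (their Lemmas 8.1, 8.2 and 9.1–9.3). A Markov version of the theorem of Schwartz (1965) then applies. Their Theorems 6.1, 7.1 and 7.2 concern the weak topology and $d_\nu$. These rest instead on the martingale method of Walker (2004), supplemented for $d_\nu$ by compactness or by a sieve and an entropy bound.

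Further criteria for Markov models were given by Ghosal and Tang (2006) and by Antoniano-Villalobos and Walker (2015). Van der Meulen and van Zanten (2013) adapted the covering and martingale argument of Tang and Ghosal to diffusions, and obtained weak consistency from equicontinuity. Chae and Walker (2019) approached the sup-$L_1$ distance for a different mixture model through Wasserstein consistency of the mixing distribution. Douc et al. (2020) derived posterior consistency on compact parameter spaces from consistency of approximate maximum likelihood estimators, which has to be verified separately. For i.i.d. data, a lower bound on $\sigma$ and the Kullback–Leibler property are known to give $L_1$-consistency of normal mixtures, because weak convergence then implies $L_1$-convergence; see Bariletto and Walker (2026, Proposition 2).

In this paper we prove the four theorems of Tang and Ghosal without covering the model at all. By the identity $\|p-q\|=2\int(p-q)_+$ of Scheffé (1947) and dominated convergence, it suffices to exclude densities that are too small *at one fixed point* $(x_0,y_0)$. By equicontinuity, all these densities are too small on one rectangle, and the law of large numbers for visits to that rectangle excludes them together. This gives consistency in $d_\nu$ for every $\nu$, including discrete ones. The sup-$L_1$ theorem is then a corollary, since under its hypotheses finitely many states approximate all the others.

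The argument also removes the upper bound on $\sigma$, the compactness of $\Theta$ in their Theorem 7.1, and the tail condition in their Theorem 7.2. The lower bound on $\sigma$ is retained throughout.

The paper is arranged as follows. Section 2 contains the general argument, and Section 3 verifies the Kullback–Leibler property. Section 4 treats the weak topology and $d_\nu$, and Section 5 treats $d_s$. Two elementary lemmas are proved in Section 6.

## 2. A general consistency theorem for equicontinuous transition densities

The distribution of $X_0$ is arbitrary but does not depend on $f$. Expectations and "a.s." refer to the true process. We take $(f,x,y)\mapsto f(y|x)$ to be jointly measurable, as it is in (1.1), and write $f(J|x)=\int_Jf(y|x)\,dy$. A prior $\Pi$ has posterior

$$\Pi_n(A)=\frac{\int_AR_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}.$$

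We call $f_0$ *ergodic* if the process is positive Harris recurrent. In that case let $\pi_0$ be its invariant distribution, and put

$$Q(dx,dy)=\pi_0(dx)f_0(y|x)\,dy,\qquad K(f)=\int\log(f_0/f)\,dQ.$$

The *Kullback–Leibler property* holds at $f_0$ if $\Pi\{K<\varepsilon\}>0$ for all $\varepsilon>0$. Since $|\log u|\le 2u-\log u$, the function $\log(f/f_0)$ is $Q$-integrable whenever $K(f)<\infty$.

We use two textbook facts about Markov processes.

* *Law of large numbers.* If $f_0$ is ergodic and $h$ is real-valued and $Q$-integrable, then $n^{-1}\sum_{i=1}^nh(X_{i-1},X_i)\to\int h\,dQ$ a.s. This is Theorem 17.1.7 of Meyn and Tweedie (1993) for the chain of consecutive pairs, which is positive Harris recurrent with invariant distribution $Q$.
* *Doeblin's criterion.* If $f_0(y|x)\ge q(y)\ge0$ for all $x,y$, where $\int q>0$, then $f_0$ is ergodic (Meyn and Tweedie, 1993, Theorem 16.2.4).

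**Theorem 2.1.** *Let $f_0\in\mathscr F$ be ergodic. Suppose that*

(i) *$\Pi$ is concentrated on a family $\mathscr E$ of strictly positive transition densities which is equicontinuous at each point $(x,y)\in\mathbb R^2$;*

(ii) *$\pi_0(I)>0$ for every nonempty open interval $I$;*

(iii) *the Kullback–Leibler property holds at $f_0$.*

*Then, for every probability measure $\nu$ on $\mathbb R$,*

$$\int d_\nu(f,f_0)\,d\Pi_n(f)\to0\quad\text{a.s.}\tag{2.1}$$

**Remark 2.1.** (a) By Markov's inequality, (2.1) implies consistency in the usual sense: $\Pi_n\{d_\nu(f,f_0)>\varepsilon\}\to0$ a.s. for every $\varepsilon>0$.

(b) The product $W_n$ in the proof takes the place of a test. It is a betting supermartingale, a device going back to Ville (1939); see also Waudby-Smith and Ramdas (2024). The use of Fatou's lemma for the denominator is due to Schwartz (1965). The idea of localizing to an interval of states appears in Corollary 4.1 of Tang and Ghosal (2007).

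**Proof of Theorem 2.1.** *Step 1: one point.* Fix any $x_0$. Let $y_0$ be a Lebesgue point of $f_0(\cdot|x_0)$, as almost every $y_0$ is. For $0<a<f_0(y_0|x_0)$, we show that

$$\Pi_n(A)\to0\quad\text{a.s.},\qquad\text{where }A=\{f\in\mathscr E:f(y_0|x_0)\le a\}.$$

Take $c$ with $a<c<f_0(y_0|x_0)$. There are bounded open intervals $I\ni x_0$ and $J\ni y_0$ such that

$$f(J|x)\le c|J|<f_0(J|x)\qquad\text{for all }x\in I,\ f\in A.\tag{2.2}$$

Indeed, by (i), all $f\in A$ are at most $c$ on a common rectangle $I\times J$. Shrink $J$ until the second inequality holds at $x_0$, and then shrink $I$, using the continuity of $x\mapsto f_0(J|x)$.

Define

$$g(x,y)=1_I(x)\,(1_J(y)-c|J|),\qquad\lambda=\tfrac12\int g\,dQ,\qquad w=1+\lambda g.$$

By (2.2) and (ii), we have $|g|\le1$ and $0<\lambda\le\frac12$. The first inequality in (2.2), and the bound $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, give respectively

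$$\int w(x,y)f(y|x)\,dy\le1\quad(x\in\mathbb R,\ f\in A),\qquad\int\log w\,dQ\ge\lambda^2.\tag{2.3}$$

The product $W_n=\prod_{i=1}^nw(X_{i-1},X_i)$ is positive and does not depend on $f$, so

$$\Pi_n(A)=\frac{n^{-2}\int_AW_nR_n\,d\Pi}{n^{-2}\int W_nR_n\,d\Pi}.$$

For $f\in A$, successive conditioning and the first part of (2.3) give $E[W_nR_n(f)]\le1$. The numerators therefore have summable expectations, and tend to $0$ a.s.

For each $f\in\mathscr E$ with $K(f)<\lambda^2$, the law of large numbers and the second part of (2.3) give

$$n^{-1}\log(W_nR_n(f))\to\int\log w\,dQ-K(f)>0\quad\text{a.s.}$$

Such $f$ have positive prior probability by (iii). By Fubini's theorem and Fatou's lemma, the denominator tends to $\infty$ a.s. Hence $\Pi_n(A)\to0$ a.s.

*Step 2: integration.* Put

$$u_n(x,y)=\int(f_0(y|x)-f(y|x))_+\,d\Pi_n(f),$$

so that $0\le u_n\le f_0$. In the notation of Step 1,

$$u_n(x_0,y_0)\le f_0(y_0|x_0)-a+a\,\Pi_n(A).$$

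Letting $a\uparrow f_0(y_0|x_0)$ along a sequence shows that $u_n(x_0,y_0)\to0$ a.s. This holds trivially if $f_0(y_0|x_0)=0$. By Fubini's theorem, almost surely $u_n\to0$ at $(d\nu\,dy)$-almost every point. Scheffé's identity and dominated convergence now give

$$\int d_\nu(f,f_0)\,d\Pi_n(f)=2\iint u_n(x,y)\,dy\,d\nu(x)\to0\quad\text{a.s.}\qquad\square$$

## 3. Kullback–Leibler property of the mixture prior

From now on $\Pi$ is any prior for $(P,\sigma)$, identified with its image under (1.1). Mixing distributions carry the topology of weak convergence, which is metrizable. The support of a Dirichlet process is $\{P:\operatorname{supp}(P)\subset\operatorname{supp}(G_0)\}$ (Ghosal and van der Vaart, 2017, Chapter 4). Thus $(P_0,\sigma_0)$ lies in the support of the Dirichlet mixture prior whenever

$$\operatorname{supp}(P_0)\subset\operatorname{supp}(G_0)\quad\text{and}\quad\sigma_0\in\operatorname{supp}(\mu).\tag{3.1}$$

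**Proposition 3.1.** *Let $(P_0,\sigma_0)$ lie in the support of $\Pi$, and let $f_0=f_{P_0,\sigma_0}$ be ergodic. Suppose that $|H(x,\theta)|\le G(x)$ for all $x$ and all $\theta$ in a relatively open set $B\subset\Theta$, where $P_0(B)>0$ and $\int(x^2+G^2(x))\,d\pi_0(x)<\infty$. Then the Kullback–Leibler property holds at $f_0$.*

**Proof.** Let $(P_k,\sigma_k)\to(P_0,\sigma_0)$ and write $f_k=f_{P_k,\sigma_k}$. Then $f_k\to f_0$ pointwise, because $\phi_{\sigma_k}\to\phi_{\sigma_0}$ uniformly and $\theta\mapsto\phi_{\sigma_0}(y-H(x,\theta))$ is bounded and continuous.

Since $B$ is open, $P_k(B)\ge P_0(B)/2$ for all large $k$. For these $k$, and for $k=0$,

$$\tfrac12P_0(B)\,\phi_{\sigma_k}(|y|+G(x))\le f_k(y|x)\le\phi_{\sigma_k}(0).$$

So $|\log(f_0/f_k)|$ is bounded by a fixed multiple of $1+y^2+G^2(x)$. This is $Q$-integrable, since both marginals of $Q$ equal $\pi_0$. Dominated convergence gives $K(f_k)\to0$. Each set $\{K<\varepsilon\}$ therefore contains a neighborhood of $(P_0,\sigma_0)$, and has positive prior probability. $\square$

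**Remark 3.1.** Tang and Ghosal (2007, Lemma 5.1 and Proposition 5.1) use the same envelope, but take $B$ compact rather than open. Their sup-$L_1$ theorem needs only $B=\Theta$, which is both, and their other three theorems assume the Kullback–Leibler property. So the difference affects none of the four.

In general, however, compactness of $B$ is not enough. Take $G_0$ uniform on $\Theta=[0,1]$, $\sigma=\sigma_0=1$, $P_0=\delta_0$, $B=\{0\}$, $G=0$ and $H(x,\theta)=\theta\exp(e^{x^2})$. Then $Q$ is standard bivariate normal. The quantity $c(P)=\int\theta^{-1/2}\,dP$ has prior mean $2$, so it is finite for $\Pi$-almost every $P$. Since $\phi_1(y-z)\le z^{-1/2}$ for $y\le0<z$,

$$-\log f_{P,1}(y|x)\ge\tfrac12e^{x^2}-\log c(P)\qquad\text{for }y\le0.$$

Also $-\log f_{P,1}\ge0$ everywhere, so $K=\infty$ with prior probability one.

## 4. Consistency under the weak topology and the integrated-$L_1$ distance

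Put $r(x,x')=\sup_{\theta\in\Theta}|H(x,\theta)-H(x',\theta)|$. We assume that

$$\Pi(\sigma\ge\underline\sigma)=1\ \text{ for some }\underline\sigma>0,\qquad\lim_{x'\to x}r(x,x')=0\ \text{ for every }x.\tag{4.1}$$

The second requirement follows from condition (5.1) of Tang and Ghosal (2007). Their weak topology is generated by the semimetrics

$$\int\Big|\int\psi(y)\,(f_1(y|x)-f_2(y|x))\,dy\Big|\,d\nu(x),\qquad\psi\text{ bounded and continuous}.\tag{4.2}$$

**Theorem 4.1.** *Assume (4.1), and let the Kullback–Leibler property hold at an ergodic $f_0\in\mathscr F$. Then (2.1) holds for every probability measure $\nu$. In particular, the posterior is consistent at $f_0$ for $d_\nu$ and for the weak topology.*

The following two lemmas are proved in Section 6. The second is needed only when $f_0$ is not itself of the form (1.1).

**Lemma 4.1.** *If $f=f_{P,\sigma}$ with $\sigma\ge\underline\sigma$, then*

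$$|f(y|x)-f(y'|x')|\le\frac{|y-y'|+r(x,x')}{\underline\sigma^2},\qquad\|f(\cdot|x)-f(\cdot|x')\|\le\frac{r(x,x')}{\underline\sigma}.$$

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, $\pi_0(I)>0$ for every nonempty open interval $I$.*

**Proof of Theorem 4.1.** We apply Theorem 2.1. Condition (i) follows from (4.1) and Lemma 4.1. If $f_0>0$, condition (ii) is immediate from $\pi_0(I)=\int f_0(I|x)\,d\pi_0(x)$, and in general it is Lemma 4.2. Condition (iii) is assumed. Finally, (4.2) is at most $\sup|\psi|\cdot d_\nu(f_1,f_2)$. $\square$

**Remark 4.1.** Theorem 4.1 contains three theorems of Tang and Ghosal (2007).

(a) Their Theorem 6.1 has the same assumptions and concludes weak consistency.

(b) Their Theorem 7.1 concludes $d_\nu$-consistency when, in addition, $\Theta$ is compact and $\sigma$ is bounded above.

(c) Their Theorem 7.2 concerns the link $H(x,\theta)=\rho x+b$ with $|\rho|<1$, for which $r(x,x')\le|x-x'|$. Its upper bound on $\sigma$ and its exponential tail condition (7.1) can both be omitted.

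## 5. Consistency under the sup-$L_1$ distance

**Theorem 5.1.** *Assume (4.1). Suppose that $\Theta$ is compact, $H$ is bounded, and the functions $H(x,\cdot)$, $x\in\mathbb R$, are equicontinuous on $\Theta$. Let $f_0=f_{P_0,\sigma_0}$, where $(P_0,\sigma_0)$ lies in the support of $\Pi$. Then*

$$\int d_s(f,f_0)\,d\Pi_n(f)\to0\quad\text{a.s.},$$

*and so the posterior is consistent at $f_0$ for $d_s$. For the Dirichlet mixture prior, the support condition holds under (3.1).*

**Proof.** Let $L=\sup|H|$. Since $f_0(y|x)\ge\phi_{\sigma_0}(|y|+L)$, Doeblin's criterion shows that $f_0$ is ergodic. By invariance, $\int y^2\,d\pi_0(y)\le L^2+\sigma_0^2$. Proposition 3.1, with $B=\Theta$ and $G=L$, gives the Kullback–Leibler property. The support condition forces $\sigma_0\ge\underline\sigma$, so Lemma 4.1 covers $f_0$, and $f_0\in\mathscr F$. Thus Theorem 4.1 applies.

Fix $\delta>0$. By the Arzelà–Ascoli theorem, the functions $H(x,\cdot)$ form a totally bounded set in the uniform norm. So there are states $x_1,\dots,x_k$ such that every $x\in\mathbb R$ satisfies $r(x,x_j)\le\delta$ for some $j$. Let $\nu$ be uniform on these states. Applying Lemma 4.1 to $f$ and to $f_0$ gives

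$$d_s(f,f_0)\le\max_j\|f(\cdot|x_j)-f_0(\cdot|x_j)\|+\frac{2\delta}{\underline\sigma}\le k\,d_\nu(f,f_0)+\frac{2\delta}{\underline\sigma}.$$

By Theorem 4.1, $\limsup_n\int d_s(f,f_0)\,d\Pi_n(f)\le2\delta/\underline\sigma$ a.s. Let $\delta\to0$ along a sequence. $\square$

**Remark 5.1.** Each assumption of Theorem 5.1 follows from those of Theorem 8.1 of Tang and Ghosal (2007), so that theorem is recovered in full. Their upper bound on $\sigma$ is not needed, and the convergence in (4.1) need not be uniform in $x$.

## 6. Proofs of the auxiliary lemmas

**Proof of Lemma 4.1.** We have $\sup|\phi_\sigma'|\le\sigma^{-2}$ and $\int|\phi_\sigma'|=2\phi_\sigma(0)\le\sigma^{-1}$. Hence

$$|\phi_\sigma(s)-\phi_\sigma(t)|\le\frac{|s-t|}{\underline\sigma^2},\qquad\|\phi_\sigma(\cdot-s)-\phi_\sigma(\cdot-t)\|\le\frac{|s-t|}{\underline\sigma}.$$

Apply these bounds under the integral sign in (1.1). $\square$

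**Proof of Lemma 4.2.** Choose a compact interval $C$ with $\pi_0(C)>\frac12$. If $\mathrm N(m,\sigma^2)$ with $\sigma\ge\underline\sigma$ gives $C$ probability at least $\frac12$, then $m\in C$ and $\underline\sigma\le\sigma\le|C|$. On this compact set of parameters, the probability of $I$ is at least some $\eta>0$. Therefore

$$p(C)\le\tfrac12+p(I)/\eta\tag{6.1}$$

for every normal distribution $p$ with $\sigma\ge\underline\sigma$, and hence for every mixture of such distributions.

In particular, (6.1) holds for $p_f=\int f(\cdot|x)\,d\pi_0(x)$ whenever $f=f_{P,\sigma}$ with $\sigma\ge\underline\sigma$. The distributions $\pi_0$ and $p_f$ are the second marginals of $Q$ and of $\pi_0(dx)f(y|x)\,dy$. By Pinsker's inequality, their total variation distance is at most $\sqrt{K(f)/2}$, which can be made arbitrarily small by the Kullback–Leibler property. So (6.1) holds for $\pi_0$, and $\pi_0(I)\ge\eta\,(\pi_0(C)-\frac12)>0$. $\square$
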